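# Random Subgraph Detection from an Arbitrary Set of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted dense subgraph problem, one tests whether a random graph with $n$ vertices and edge probability $q$ hides a random set of $k$ vertices with edge probability $p>q$. Huleihel, Mazumdar and Pal bounded the size of the smallest set of non-adaptive edge queries that suffices for this task. We prove a lower bound for each individual query set, together with a matching test that uses the same set. We assume that $k=o(n)$, that $p/q$ is bounded, and that the divergence $D=d_{\mathsf{KL}}(p\|q)$ is at least a fixed power of $k/n$. The query set is unrestricted.

The queries that fall inside the planted set form a random graph, to which we attach an explicit index. It is determined by the number of edges, the densest subgraph, and the best set of "hubs". For every fixed $\epsilon>0$, the optimal risk lies, up to $o(1)$, between the probabilities that this index is below $(1-\epsilon)\log\frac nk$ and below $(1+\epsilon)\log\frac nk$.

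We give three consequences for fixed $p$ and $q$. First, hubs can permit detection when the edge-count, degree and scan conditions all fail. Second, the threshold number of non-adaptive queries is asymptotic to $\frac{2n^2}{k^2D^2}\log^2\frac nk$, and every query set attaining it is close to a clique. Third, reducing the number of queries allowed per vertex by a constant factor below that of this clique raises the total by a power of $n/k$, whose exponent we determine.

## 1 Introduction

The planted dense subgraph (PDS) problem is a basic model of community detection. When the whole graph is observed, its statistical limits are governed in broad regimes by two tests: one counts edges, and the other scans for a dense subgraph [ACV14, BI13].

Large networks are often observed only in part, because observations are expensive or private. Huleihel, Mazumdar and Pal [HMP24] model this by non-adaptive edge queries. They ask how many queries are needed when the analyst may choose any pairs, and their scan test queries all pairs in a small sample of vertices. However, the constraints that limit the number of queries may also limit their placement. The available pairs may be fixed in advance, or each individual may agree to answer only a few questions.

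In this paper we study which query sets permit detection. The answer sharpens the lower bound of [HMP24] to one that is attained for every query set.

### 1.1 Model Formulation and Goal

Let $2\le k<n$, and put $\rho=k/n$ and $L=\log(1/\rho)$. Logarithms are natural. We work with a planted distribution $\mathcal P$ and a noise distribution $\mathcal Q$ such that $\mathcal P\ll\mathcal Q$. The PDS model has $\mathcal P=\mathsf{Bern}(p)$ and $\mathcal Q=\mathsf{Bern}(q)$.

**Problem 1 (Detection from a query graph).** A graph $H$ on $[n]$ is given, and we observe $(X_e)_{e\in E(H)}$. Under $\mathcal H_0$, the observations are i.i.d. with law $\mathcal Q$. Under $\mathcal H_1$, a uniformly random $k$-set $K\subset[n]$ is drawn. Given $K$, the observations are independent, with $X_e\sim\mathcal P$ if $e\subset K$ and $X_e\sim\mathcal Q$ otherwise.

The number of queries is $e(H)$. Our goal is to determine the optimal risk
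$$\mathsf R^\star(H)=\inf_{\mathcal A}\big[\mathbb P_{\mathcal H_0}(\mathcal A=1)+\mathbb P_{\mathcal H_1}(\mathcal A=0)\big].$$
Tests know the parameters and have no computational restrictions. Write
$$f=\frac{d\mathcal P}{d\mathcal Q},\qquad D=\mathbb E_{\mathcal P}\log f,\qquad \chi^2=\mathbb E_{\mathcal Q}(f-1)^2,\qquad \psi(s)=\log\mathbb E_{\mathcal P}f^s .$$

**Assumption 1.** For a fixed constant $C\ge1$, we have $\rho^C\le D\le C$ and $\mathbb E_{\mathcal Q}(f^2-1)^2\le CD$.

The distributions may depend on $n$. The two upper bounds hold whenever $f$ is uniformly bounded, because $(x^2-1)^2=O(x\log x-x+1)$ on bounded intervals. The assumption therefore covers all fixed $0<q<p\le1$, including planted clique. Provided that $D\ge\rho^C$, it also covers sparse graphs with $p/q$ bounded and Gaussian observations with a bounded mean shift.

All limits are taken as $\rho\to0$, and "w.h.p." means with probability $1-o(1)$. Implied constants depend only on $C$ and on other parameters declared fixed.

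### 1.2 Related Work and Main Contributions

Rácz and Schiffer [RS20] determined the adaptive query complexity of planted clique detection up to a factor of order $\log^2n$. For fixed $p$ and $q$, Theorem 1 of [HMP24] gives the non-adaptive lower bound $(2-\epsilon)L^2/(\rho^2\chi^4)$ and the upper bound $(2+\epsilon)L^2/(\rho^2D^2)$. Its authors conjecture that the upper bound is sharp. Mardia, Verchand and Wein [MVW24] found the exponent of the number of non-adaptive queries that low-degree tests need for planted clique. Huleihel [Hul26] treats general planted graphs, using tests based on dense subgraphs, degrees and edge counts, and obtains bounds that match up to polylogarithmic factors for several families. The matching bounds in these works concern the best query set of a given size.

Two other lines of work treat non-uniform observations. Bogerd, Castro, van der Hofstad and Verzelen [BCHV21] study inhomogeneous random graphs. They show that the most informative subgraph of the community determines the threshold, under restrictions on the community size and the edge probabilities. Their risk is taken over the worst location of the community. In our setting, that risk equals one whenever $H$ has an independent set of size $k$. Knight and Chhor [KC26] determine, up to constants, the detection rate for a Gaussian submatrix of any shape, which corresponds to a complete bipartite $H$. Our hub test is a likelihood version of their Bonferroni-corrected truncated $\chi^2$ test. For a fixed set of hubs, it is a sparse mixture test in the sense of [DJ04].

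Our contribution is a matching pair of bounds with no assumption on $H$. The lower bound uses the truncated second moment method of [BI13, ACV14]. The main difficulty is that the overlap of two candidate planted sets can induce an arbitrary graph. We show that each overlap has a core with a short description, outside which it is sparse. This step adapts the fingerprint idea of Kleitman and Winston [KW82]. We then sum over cores using fractional moments, a standard device for disordered systems (see, e.g., [DGLT09]). For the upper bound, a sprinkling argument shows that a suitably weighted scan pays only about $L$ per vertex for the search, whatever the shape of $H$.

### 1.3 Main Results

In a given graph, let $e(S)$ be the number of edges inside a vertex set $S$, and let $d_S(w)$ be the number of neighbors of $w$ in $S$. For $t>0$ and integers $j\ge0$, define
$$\kappa_t(j)=\min\{1,jD\}\cdot\min_{0\le s\le1}e^{j\psi(s)-st}.$$
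This number lies in $[0,1]$, is nondecreasing in $j$, and is nonincreasing in $t$. Informally, $\kappa_L(j)$ is the evidence supplied by a planted vertex that was queried against $j$ known planted vertices. For planted clique in $\mathcal G(n,1/2)$, its second factor is $\min\{1,2^je^{-t}\}$.

**Definition 1 (Index).** A graph $\Gamma$ is *$t$-informative* if at least one of the following holds.

- *Count condition:* $D\,e(\Gamma)\ge e^{2t}$.
- *Scan condition:* $D\,e(S)\ge t|S|$ for some nonempty vertex set $S$.
- *Hub condition:* $\sum_{w\notin S}\kappa_t(d_S(w))\ge t^2|S|$ for some nonempty vertex set $S$.

The *index* $\mathsf I(\Gamma)$ is the supremum of these $t>0$, with $\sup\emptyset=0$.

Each condition remains true when $t$ decreases. We apply the index to $H[K]$, the graph of queries inside the planted set.

**Theorem 1 (The risk of every query graph).** *Fix $\epsilon\in(0,1/2]$ and suppose that Assumption 1 holds. As $k/n\to0$, the following bounds hold uniformly over all graphs $H$ on $[n]$.*

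1. *(Lower bound)* $\ \mathsf R^\star(H)\ge\mathbb P\big[\mathsf I(H[K])<(1-\epsilon)L\big]-o(1)$.
2. *(Upper bound)* $\ \mathsf R^\star(H)\le\mathbb P\big[\mathsf I(H[K])\le(1+\epsilon)L\big]+o(1)$.

Sections 2 and 3 contain the proof. The theorem does not require the index to concentrate, so it also covers limiting risks strictly between zero and one. It identifies the leading constant in the scan condition. In the other two conditions, it identifies the exponent of $n/k$.

When $H$ is complete, the count and scan conditions at $t=L$ read $D\binom k2\ge n^2/k^2$ and $(k-1)D\ge2L$, as in [ACV14]. The hub condition with $|S|=1$ corresponds to the degree test of [MAC20, HMP24]. The following example shows that larger sets of hubs are needed.

**Corollary 1 (Unbalanced queries).** *Fix $\mathcal P,\mathcal Q$ satisfying Assumption 1, and fix $\alpha\in(0,1/D)$ and $\gamma\in(0,1)$. Let $H$ be complete bipartite with sides of sizes $\lfloor\alpha L/\rho\rfloor$ and $\lfloor\rho^{-1-\gamma}\rfloor$, assumed to fit in $[n]$. Put*
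$$\gamma^\star=\max_{0\le s\le1}\,[s-\alpha\psi(s)]\in(0,1).$$
*Then $\mathsf R^\star(H)\to0$ if $\gamma>\gamma^\star$, and $\mathsf R^\star(H)\to1$ if $\gamma<\gamma^\star$. In both cases, w.h.p. the count condition, the scan condition, and the hub condition with $|S|=1$ all fail for $H[K]$ at $t=L$.*

Next let
$$M=\frac{2L}{\rho D}.$$
The scan test of [HMP24] queries a clique on slightly more than $M$ vertices. We confirm that its constant is optimal, and show that its query graph is essentially the only optimal one.

**Corollary 2 (Optimal query graphs are near-cliques).** *Fix $\eta\in(0,1)$. Suppose that Assumption 1 holds and that $D\ge\rho^{1-\eta}$.*

1. *If $e(H)\le(1-\eta)M^2/2$, then $\mathsf R^\star(H)\to1$. A clique on $\lceil(1+\eta)M\rceil\le n$ vertices has risk tending to zero.*
2. *If $e(H)\le(1+o(1))M^2/2$ and $\mathsf R^\star(H)\to0$, then $H$ differs in $o(M^2)$ pairs from a clique on $(1+o(1))M$ vertices.*

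This clique involves each sampled individual in about $M$ queries. Our last result gives the cost of a smaller limit.

**Corollary 3 (Per-vertex budgets).** *Fix $\mathcal P,\mathcal Q$ satisfying Assumption 1, and fix $x,\eta\in(0,1)$. Put*
$$\tau=\min\Big\{4,\ 2+\frac2D\,(x-1-\log x)\Big\}.$$

1. *If $H$ has maximum degree at most $xM$ and $e(H)\le(n/k)^{\tau-\eta}$, then $\mathsf R^\star(H)\to1$.*
2. *If $n\ge(n/k)^{\tau-1+\eta}$, then some $H$ with maximum degree at most $xM$ and $e(H)\le(n/k)^{\tau+\eta}$ has $\mathsf R^\star(H)\to0$.*

The condition on $n$ is necessary up to the slack $\eta$, because $e(H)\le nxM/2$. For planted clique in $\mathcal G(n,1/2)$, halving the per-vertex budget raises the exponent from $2$ to $4-1/\log2\approx2.56$. The corollaries are proved in Section 4.

## 2 Algorithms and Upper Bounds

This section proves item 2 of Theorem 1. We begin with two lemmas that are also used in the lower bound.

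### 2.1 Preliminaries

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) We have $D\le\psi(1)\le\chi^2\le CD$. For $s\in[0,2]$, we have $\psi''(s)\le CD$ and $sD\le\psi(s)\le sD+CDs^2/2$.*

*(b) Let $\eta\in(0,1]$ and $\lambda=\eta/(3C)$. If $1\le jD\le(1+\eta/2)t$, then*
$$\min_{\lambda\le s\le1}e^{j\psi(s)-s(1+\eta)t}\le e^{-\lambda\eta t/4}\,\kappa_t(j).$$

*Proof.* (a) Jensen's inequality gives $\psi(s)\ge sD\ge0$. Also, $\psi(1)=\log(1+\chi^2)$ and $\chi^2\le\mathbb E_{\mathcal Q}(f^2-1)^2$. The number $\psi''(s)$ is the variance of $\log f$ under the tilted law $d\mathcal P_s=f^se^{-\psi(s)}d\mathcal P$. Since $x\log^2x\le(x-1)^2$,
$$\psi''(s)\le\mathbb E_{\mathcal Q}\big[(1+f^2)f\log^2f\big]\le\mathbb E_{\mathcal Q}(f^2-1)^2\le CD .$$
The remaining bound follows from $\psi(0)=0$ and $\psi'(0)=D$.

(b) Let $s^*$ attain the minimum in $\kappa_t(j)$. If $s^*\ge\lambda$, take $s=s^*$. Otherwise $\log\kappa_t(j)\ge-\lambda(t-jD)_+$, and we take $s=\lambda$. By (a), $\psi(\lambda)\le\lambda D(1+\eta/6)$, so
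$$j\psi(\lambda)-\lambda(1+\eta)t-\log\kappa_t(j)\le\lambda\Big[\max\{t,jD\}+\frac{\eta jD}6-(1+\eta)t\Big]\le-\frac{\lambda\eta t}4.\qquad\square$$

In the *product model*, each vertex belongs to $K$ independently with probability $\rho$.

**Lemma 2.** *Let $K$ be a uniformly random $k$-set.*

*(a) For any $V\subseteq[n]$, the law of $K\cap V$ is pointwise at most $|V|+1$ times its law in the product model.*

*(b) If a graph $J$ has maximum degree $\Delta$, then*
$$\tfrac12\rho^2e(J)\le\mathbb E\,e(J[K])\le\rho^2e(J),\qquad\operatorname{Var}e(J[K])\le\rho^2e(J)+2\rho^3\Delta\,e(J).$$

*Proof.* (a) Let $B_N\sim\mathsf{Binomial}(N,\rho)$. The ratio of the two laws at $U\subseteq V$ is $\mathbb P(B_{n-|V|}=k-|U|)/\mathbb P(B_n=k)$. Choose $i$ with $\mathbb P(B_{|V|}=i)\ge1/(|V|+1)$. Since $k$ is a mode of $B_n$,
$$\mathbb P(B_n=k)\ge\mathbb P(B_n=k-|U|+i)\ge\frac{\mathbb P(B_{n-|V|}=k-|U|)}{|V|+1}.$$

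(b) An edge lies in $K$ with probability $\frac{k(k-1)}{n(n-1)}\in[\rho^2/2,\rho^2]$. These events are negatively correlated for disjoint edges. There are at most $2\Delta e(J)$ ordered pairs of adjacent edges, and each pair lies in $K$ with probability at most $\rho^3$. $\square$

For the rest of this section, put
$$t=(1+\epsilon)L,\qquad d_0=\lceil\rho^{-2-\epsilon}/D\rceil,\qquad e_0=\lceil\rho^{-4-\epsilon}/D\rceil.$$

> **Algorithm 1 (Test for a given query graph)**
>
> 1. Choose an edge-maximal subgraph $J\subseteq H$ with maximum degree at most $d_0$ and at most $e_0$ edges. Discard the other observations.
> 2. If $e(J)=e_0$, return the decision of the count test.
> 3. Otherwise, decide $\mathcal H_1$ if the scan test or the hub test does so.

The three tests are defined below. In this section, edges and degrees refer to $J$. Let $V$ be its set of non-isolated vertices, so that $|V|\le2e_0=e^{O(L)}$. Consider an event determined by $K\cap V$ and the retained observations. By Lemma 2(a), if it has probability $e^{-\Omega(L^{3/2})}$ in the product model, then it has probability $o(1)$ under $\mathcal H_1$.

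Write $F(S)$ for the product of $f(X_e)$ over the edges inside $S$. Write $F(w,S)$ for the product over the edges between $w$ and $S$.

### 2.2 Count Test

Suppose that $e(J)=e_0$. The count test decides $\mathcal H_1$ if
$$\sum_{e\in E(J)}(f(X_e)-1)\ge D\rho^2e_0/8.$$
Since $d_0/(\rho e_0)=O(\rho)$, Lemma 2(b) gives $e(J[K])\ge\rho^2e_0/4$ w.h.p. A summand has mean zero under $\mathcal Q$ and mean $\chi^2\ge D$ under $\mathcal P$. Under either law, its variance is at most $\mathbb E_{\mathcal Q}(f^2-1)^2\le CD$. Apply Chebyshev's inequality, conditionally on $K$ under $\mathcal H_1$. Each error probability is at most $64C/(D\rho^4e_0)+o(1)=o(1)$.

### 2.3 Scan Test

The number of candidate sets depends on the shape of $J$, so we weight each set by the probability that it is the best one. Rank the subsets of $V$ by $De(S)-t|S|$. Break ties in favor of larger sets, and then in a fixed order. Let $S^\star(K)$ be the highest-ranked subset of $K\cap V$.

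Define $\sigma\in[\rho/2,\rho]$ by $(1-\sigma)^2=1-\rho$. Let $\nu$ be the law of $S^\star$ when vertices are included independently with probability $\sigma$. The scan test decides $\mathcal H_1$ if $\nu(S)F(S)\ge L$ for some $S\subseteq V$.

**Lemma 3.** *The scan test has Type-I error $o(1)$. Under $\mathcal H_1$, the probability that $J[K]$ satisfies the scan condition and the test decides $\mathcal H_0$ is $o(1)$.*

*Proof.* Under $\mathcal H_0$, the sum $\sum_S\nu(S)F(S)$ has mean one. The Type-I error is therefore at most $1/L$.

Let $g_S(x)$ be the probability that $S^\star=S$ given $S\subseteq K$, when the inclusion probability is $x$. Thus $\nu(S)=\sigma^{|S|}g_S(\sigma)$. Given $S\subseteq K$, the event $S^\star=S$ says that $K$ contains no higher-ranked set, so it is decreasing in $K\setminus S$. A random set of density $\rho$ is the union of two independent sets of density $\sigma$. Hence
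$$g_S(\rho)\le g_S(\sigma)^2 .$$
Call $S$ *unlikely* if $|S|\ge2L/C$ and $g_S(\sigma)<\rho^{\epsilon|S|/4}$. In the product model, the probability that $S^\star$ is unlikely is
$$\sum_{S\text{ unlikely}}\rho^{|S|}g_S(\rho)\le\sum_{S\text{ unlikely}}\nu(S)\,(2\rho^{\epsilon/4})^{|S|}=e^{-\Omega(L^2)}.$$
We may therefore exclude this event.

Now suppose that $J[K]$ satisfies the scan condition. Then $S^\star\ne\emptyset$ and $De(S^\star)\ge t|S^\star|$, which forces $|S^\star|\ge2t/D\ge2L/C$. Since $S^\star$ is not unlikely,
$$\nu(S^\star)\ge(\rho^{1+\epsilon/4}/2)^{|S^\star|}.$$
Given $K$, the variable $\log F(S^\star)$ has mean $De(S^\star)\ge L$ and variance at most $CDe(S^\star)$. So w.h.p. it is at least $(1-\epsilon/4)t|S^\star|\ge(1+\epsilon/2)L|S^\star|$. In that case $\nu(S^\star)F(S^\star)\ge\rho^{-\epsilon/4}/2\ge L$. $\square$

### 2.4 Hub Test

Let $F_j$ be the likelihood ratio of $j$ independent observations, and define
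$$h_j=1-\mathbb E_{\mathcal Q}\sqrt{1-\rho+\rho F_j}=\tfrac12\,\mathbb E_{\mathcal Q}\big(\sqrt{1-\rho+\rho F_j}-1\big)^2 .$$
For nonempty $S\subseteq V$, put
$$h(S)=\sum_{w\in V\setminus S}h_{d_S(w)},\qquad\Lambda_S=\prod_{w\in V\setminus S}\big(1-\rho+\rho F(w,S)\big).$$
Call $S$ *rich* if $h(S)\ge L^{3/2}|S|$. The hub test decides $\mathcal H_1$ if $\Lambda_S\ge e^{h(S)}$ for some rich $S$.

**Lemma 4.** *Uniformly in $j\ge0$, we have $\rho\,\kappa_t(j)=O(h_j)$.*

*Proof.* Let $A=\mathbb E_{\mathcal Q}\sqrt f$. By Cauchy–Schwarz,
$$D^2\le(\chi^2)^2\le\mathbb E_{\mathcal Q}(\sqrt f-1)^2\cdot\mathbb E_{\mathcal Q}\big[(f-1)^2(\sqrt f+1)^2\big]\le2(1-A)\cdot2CD .$$
Thus $1-A\ge D/(4C)$. Since $|\sqrt{1-\rho+\rho x}-1|\ge\rho|\sqrt x-1|/2$,
$$h_j\ge\rho^2(1-A^j)/4=\Omega\big(\rho^2\min\{1,jD\}\big).\tag{1}$$
If $jD\le1$, then $\kappa_t(j)\le jDe^{j\psi(1)-t}\le e^C\rho jD$, and (1) proves the claim.

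Suppose that $jD>1$, and let $u_j=\mathbb E_{\mathcal P}\min\{1,\rho F_j\}$. On the event $F_j\ge2$, use the inequality $(\sqrt{1+x}-1)^2\ge\min\{x,x^2\}/6$ with $x=\rho(F_j-1)\ge\rho F_j/2$. This gives $h_j\ge\rho(u_j-2\rho)/48$. Together with (1), it shows that $\rho u_j=O(h_j)$. It remains to prove that $\kappa_t(j)=O(u_j)$.

If $jD>(1+\epsilon/2)L$, Chebyshev's inequality gives $\log F_j\ge L$ w.h.p. under $\mathcal P$. Hence $u_j\ge1/2$.

Otherwise, let $s$ attain the minimum in $\kappa_L(j)$, and put $\xi=\log F_j-L$. Changing the law of each observation to $\mathcal P_s$ gives
$$u_j=\kappa_L(j)\,\mathbb E_{\mathcal P_s}\exp\big(\min\{-s\xi,(1-s)\xi\}\big).$$
The tilted mean $\bar\xi=j\psi'(s)-L$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case, the exponent is at least $-|\xi-\bar\xi|$. Jensen's inequality and Lemma 1(a) yield
$$u_j\ge\kappa_L(j)e^{-\sqrt{CjD}}\ge\kappa_L(j)e^{-O(\sqrt L)}.$$
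On the other hand, Lemma 1(b), with $(\eta,t)$ replaced by $(\epsilon,L)$, gives $\kappa_t(j)\le e^{-\Omega(L)}\kappa_L(j)$. $\square$

**Lemma 5.** *The hub test has Type-I error $o(1)$. Under $\mathcal H_1$, the following both hold w.h.p.: if $K$ contains a rich set, then the test decides $\mathcal H_1$; and if $J[K]$ satisfies the hub condition, then $K$ contains a rich set.*

*Proof.* There are at most $e^{O(Lr)}$ subsets of $V$ of size $r$. By a union bound and Lemma 2(a), it suffices to bound each failure probability by $e^{-\Omega(L^{3/2}|S|)}$ for a fixed $S$, using the product model for the alternative.

Let $S$ be rich. Under $\mathcal H_0$ we have $\mathbb E\Lambda_S=1$, so $\Lambda_S\ge e^{h(S)}$ has probability at most $e^{-h(S)}$. In the product model conditioned on $S\subseteq K$, the variable $\Lambda_S$ is exactly the likelihood ratio of the observations between $S$ and $V\setminus S$. Therefore
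$$\mathbb E\big[\Lambda_S^{-1/2}\mid S\subseteq K\big]=\prod_{w\in V\setminus S}(1-h_{d_S(w)})\le e^{-h(S)}.$$
It follows that $\Lambda_S<e^{h(S)}$ has conditional probability at most $e^{-h(S)/2}$.

Now let $S$ be nonempty and not rich, and put $Y=\sum_{w\in(K\cap V)\setminus S}\kappa_t(d_S(w))$. In the product model, this is a sum of independent variables in $[0,1]$. Its mean is $O(L^{3/2}|S|)$ by Lemma 4. Hence
$$\mathbb P(Y\ge t^2|S|)\le\exp\big((e-1)\mathbb EY-t^2|S|\big)\le e^{-L^2|S|/2}.$$
Isolated vertices can be removed from any set witnessing the hub condition. So w.h.p., if that condition holds, it has a rich witness. $\square$

*Proof of item 2 of Theorem 1.* Section 2.2 handles the case $e(J)=e_0$. Otherwise, by maximality, every discarded edge has an endpoint of degree $d_0$ in $J$. Such a vertex forms a rich set, because $d_0h_1=\Omega(\rho^{-\epsilon})$ by (1). Thus either $K$ contains a rich set, or $H[K]=J[K]$.

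By Markov's inequality, $J[K]$ satisfies the count condition with probability at most $D\rho^2e_0e^{-2t}=O(\rho^\epsilon)$. Lemmas 3 and 5 now show that the probability that $H[K]$ is $t$-informative and Algorithm 1 decides $\mathcal H_0$ is $o(1)$. They also show that the Type-I error is $o(1)$. $\square$

## 3 Statistical Lower Bound

We now prove item 1 of Theorem 1. In this section $t=(1-\epsilon)L$, and $F(S)$ is the product of $f(X_e)$ over the edges of $H$ inside $S$. Call a $k$-set $K$ *good* if $H[K]$ is not $t$-informative. We first bound the contribution of the overlap between a good set and an independent $k$-set $K'$. We then use these bounds in a truncated second moment calculation.

### 3.1 Structure of the Overlap

Fix a good $K$, let $\Gamma=H[K]$, and let $V$ be the set of non-isolated vertices of $\Gamma$. Edges and degrees refer to $\Gamma$, and all estimates are uniform in $K$. Let $\Delta$ be the maximum degree. We have $\kappa_t(1)\ge De^{-t}/C$. The failure of the count condition, and of the hub condition for single vertices, therefore gives
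$$e(\Gamma)\le e^{2t}/D,\qquad |V|\le e^{O(L)},\qquad\Delta\le Ct^2e^t/D.\tag{2}$$

Hakimi's theorem [Hak65] states that, for an integer $m$, a graph has an orientation with all out-degrees at most $m$ if and only if $e(S)\le m|S|$ for every $S$. Since the scan condition fails, we can fix such an orientation of $\Gamma$ with $m=\lceil t/D\rceil$.

Put $a=\sqrt L/D$. Call $U\subseteq V$ *sparse* if each of its vertices has fewer than $a$ out-neighbors in $U$. A sparse set spans at most $a|U|$ edges, and its subsets are sparse.

The *core* of a set $T\subseteq V$ is constructed as follows. Start with $S=\emptyset$. While some $w\in T$ has at least $a$ out-neighbors in $T\setminus S$, select the first such $w$ and add all its out-neighbors in $T$ to $S$. At the end, every vertex of $T$ has fewer than $a$ out-neighbors in $T\setminus S$. In particular, $T\setminus S$ is sparse, and the core is empty exactly when $T$ is sparse.

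**Lemma 6.** *Every nonempty core has size at least $\sqrt L/C$. As $T$ varies, at most $e^{O(r\sqrt L)}$ sets of size $r$ occur as cores.*

*Proof.* Each step adds at least $a\ge\sqrt L/C$ vertices. A core of size $r$ is therefore produced by at most $r/a$ selected vertices, and it is contained in the union of their out-neighborhoods. This leaves at most $(|V|+1)^{r/a}2^{mr/a}$ possibilities. Both $\log(|V|+1)/a$ and $m/a$ are $O(\sqrt L)$. $\square$

**Lemma 7 (Sparse overlaps).** *Fix $b>0$. If a random set $T\subseteq V$ satisfies $\mathbb P(U\subseteq T)\le\rho^{|U|}$ for all $U$, then*
$$\mathbb E\big[(e^{bDe(T)}-1)\mathbf 1\{T\text{ sparse}\}\big]=o(1).$$

*Proof.* Put $y=e^{bD}-1=O(D)$. Then $e^{bDe(T)}-1$ is the sum of $y^{|E|}$ over nonempty sets $E$ of edges inside $T$. If $T$ is sparse, the components of $E$ have disjoint sparse vertex sets. The expectation is thus at most $e^Y-1$, where
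$$Y=\sum_E\rho^{|V(E)|}y^{|E|},$$
and the sum is over nonempty connected edge sets whose vertex set $V(E)$ is sparse.

Such an edge set on $r$ vertices consists of a spanning tree and a subset of at most $ar$ other edges. Summing over these subsets contributes at most $(1+y)^{ar}=e^{br\sqrt L}$. The graph $\Gamma$ has at most $4^r\cdot2e(\Gamma)\Delta^{r-2}$ subtrees on $r$ vertices: choose a rooted plane tree, embed its first edge, and then embed the other vertices one at a time. Consequently,
$$Y\le2\rho^2y\,e(\Gamma)\sum_{r\ge2}\big(4e^{b\sqrt L}\big)^r(\rho y\Delta)^{r-2}.$$
By (2), $\rho^2y\,e(\Gamma)=O(\rho^{2\epsilon})$ and $\rho y\Delta=O(L^2\rho^\epsilon)$. Hence $Y=o(1)$. $\square$

**Lemma 8 (Overlaps with a core).** *Let the observations on $\Gamma$ be i.i.d. with law $\mathcal P$. Let $T=K'\cap V$, where $K'$ is an independent uniformly random $k$-set, and define*
$$Z_K=\mathbb E_{K'}\big[F(T)\mathbf 1\{T\text{ not sparse}\}\big].$$
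*Put $\eta=\epsilon/2$ and $\lambda=\eta/(3C)$. Then $\mathbb EZ_K^\lambda=o(1)$.*

*Proof.* Write $Z_K=\sum_{S\ne\emptyset}Z(S)$, where $Z(S)$ is the contribution of the sets $T$ with core $S$. Fix a core $S$ of size $r\ge1$. For $w\in V$, let $j_w\le m$ be the number of edges directed from $w$ into $S$, and let $\phi_w$ be the product of $f(X_e)$ over these edges. The variables $\phi_w$ are independent, because each edge has only one tail.

*Step 1: averaging the other edges.* Let $\bar Z(S)$ be the conditional expectation of $Z(S)$ given the observations on edges with head in $S$. Suppose that $T$ has core $S$, and put $T'=T\setminus S$. At most $ar+e(T')$ edges inside $T$ have their head outside $S$. Each contributes a factor $\mathbb E_{\mathcal P}f\le e^{CD}$. Therefore
$$\bar Z(S)\le e^{Cr\sqrt L}\prod_{w\in S}\phi_w\cdot\mathbb E_{K'}\Big[\mathbf 1\{S\subseteq T,\ T'\text{ sparse}\}\,e^{CDe(T')}\prod_{w\in T'}\phi_w\Big].$$

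By Lemma 2(a), replacing $K'$ by the product model costs a factor $|V|+1$. This is $e^{O(r\sqrt L)}$, since $r\ge\sqrt L/C$. The event $S\subseteq T$ then has probability $\rho^r$ and is independent of $T'$.

Apply Hölder's inequality, with exponent $1+\eta$ on $\prod_{w\in T'}\phi_w$. The conjugate norm of $\mathbf 1\{T'\text{ sparse}\}e^{CDe(T')}$ is at most $1+o(1)$, by Lemma 7 with $b=C(1+\eta)/\eta$. We obtain
$$\bar Z(S)\le e^{O(r\sqrt L)}\prod_{w\in S}(\rho\phi_w)\prod_{w\in V\setminus S}Y_w,\qquad Y_w=\big(1-\rho+\rho\phi_w^{1+\eta}\big)^{1/(1+\eta)}.\tag{3}$$

*Step 2: vertices in the core.* The orientation guarantees $j_wD\le t+C$. By Lemma 1(a),
$$\mathbb E(\rho\phi_w)^\lambda\le\exp\big(-\lambda L+\lambda(t+C)(1+\eta/6)\big)\le\rho^{\lambda\epsilon/2}.\tag{4}$$

*Step 3: vertices outside the core.* We claim that
$$\mathbb EY_w^\lambda\le1+L^{-2}\kappa_t(j_w).\tag{5}$$
If $j_wD\le1$, Jensen's inequality gives
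$$\mathbb EY_w^\lambda\le1+\rho\big(e^{j_w\psi(1+\eta)}-1\big)=1+O(\rho j_wD).$$
Since $\kappa_t(j_w)\ge j_wDe^{-t}$ and $\rho e^t=\rho^\epsilon$, the claim follows.

If $j_wD>1$, we use $(1+\eta)^2t\le L$ to get
$$Y_w\le1+\rho^{1/(1+\eta)}\phi_w\le1+e^{-(1+\eta)t}\phi_w.$$
For $x\ge0$ and $s\in[\lambda,1]$, we have $(1+x)^\lambda\le1+x^s$. Thus $\mathbb EY_w^\lambda\le1+e^{j_w\psi(s)-s(1+\eta)t}$ for every such $s$. Lemma 1(b) applies because $j_wD\le t+C\le(1+\eta/2)t$, and it proves (5).

Since $j_w\le d_S(w)$ and the hub condition fails, (5) gives
$$\prod_{w\in V\setminus S}\mathbb EY_w^\lambda\le\exp(L^{-2}t^2r)\le e^r.\tag{6}$$

*Step 4: summing over cores.* The function $x^\lambda$ is subadditive and concave. Combining (3), (4), (6), independence and Lemma 6, we conclude that
$$\mathbb EZ_K^\lambda\le\sum_{S\ne\emptyset}\mathbb E\bar Z(S)^\lambda\le\sum_{r\ge1}e^{O(r\sqrt L)}\rho^{\lambda\epsilon r/2}=o(1).\qquad\square$$

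### 3.2 The Truncated Likelihood Ratio

Let $\pi=\mathbb P(K\text{ is good})$. By Lemma 8 and Markov's inequality, there is $\delta=o(1)$ such that $\mathbb P_{\mathcal H_1}(Z_K>\delta\mid K)\le\delta$ for every good $K$. Let $\mathcal G_K$ be the event that $K$ is good and $Z_K\le\delta$. Given $K$, it depends only on the observations inside $K$. Define the likelihood ratio and its truncation by
$$\Lambda=\mathbb E_K F(K),\qquad\tilde\Lambda=\mathbb E_K\big[F(K)\mathbf 1_{\mathcal G_K}\big]\le\Lambda.$$
Then $\pi-\delta\le\mathbb E_{\mathcal H_0}\tilde\Lambda\le\pi$.

Expand $\tilde\Lambda^2$ using independent sets $K$ and $K'$, and bound $\mathbf 1_{\mathcal G_{K'}}$ by $\mathbf 1\{K'\text{ good}\}$. Observations on edges not contained in $K$ integrate to one. With $T$ as in Lemma 8, this gives
$$\mathbb E_{\mathcal H_0}\tilde\Lambda^2\le\mathbb E_{K,K'}\Big[\mathbf 1\{K,K'\text{ good}\}\ \mathbb E\big[\mathbf 1_{\mathcal G_K}F(T)\mid K,K'\big]\Big],$$
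where the observations inside $K$ now have law $\mathcal P$.

The terms with $T$ not sparse contribute at most $\mathbb E[\mathbf 1_{\mathcal G_K}Z_K]\le\delta$. For sparse $T$, bound the inner expectation by $1+(e^{CDe(T)}-1)$. The first summand contributes at most $\pi^2$, and the second contributes $o(1)$ by Lemma 7. Hence $\mathbb E_{\mathcal H_0}(\tilde\Lambda-\pi)^2=o(1)$, and
$$\mathsf R^\star(H)=\mathbb E_{\mathcal H_0}\min\{1,\Lambda\}\ge\mathbb E_{\mathcal H_0}\min\{1,\tilde\Lambda\}\ge\pi-\mathbb E_{\mathcal H_0}|\tilde\Lambda-\pi|=\pi-o(1).$$
Every $K$ with $\mathsf I(H[K])<t$ is good. This completes the proof of Theorem 1. $\square$

## 4 Consequences for Query Design

Throughout this section, $\Gamma=H[K]$ and $\ell=\rho M=2L/D\ge2L/C$. The constant $\epsilon$ is taken sufficiently small in terms of the fixed parameters.

### 4.1 Unbalanced Queries

*Proof of Corollary 1.* Apart from isolated vertices, $\Gamma$ is w.h.p. complete bipartite with sides of sizes $u=(\alpha+o(1))L$ and $v=(1+o(1))\rho^{-\gamma}$. Let $|t-L|\le\epsilon L$. The count condition fails because $Duv<e^{2t}$. The scan condition fails because $e(S)\le u|S|$ and $Du<t$. The hub sum of a single vertex is $O(ve^{-t})=o(1)$.

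Every hub sum is at most $u+v\kappa_t(u)$, and the hub sum of the smaller side equals $v\kappa_t(u)$. By the definition of $\gamma^\star$,
$$v\kappa_t(u)=\rho^{\gamma^\star-\gamma+O(\epsilon)+o(1)}.$$
Thus the hub condition holds if $\gamma>\gamma^\star$ and fails if $\gamma<\gamma^\star$. Apply Theorem 1. $\square$

### 4.2 Optimal Query Graphs

*Proof of Corollary 2.* A clique on $\lceil(1+\eta)M\rceil$ vertices contains $(1+\eta+o(1))\ell$ planted vertices w.h.p. They satisfy the scan condition at $t=(1+\eta/2)L$, so the risk tends to zero.

For the other claims, we may assume that $e(H)\le M^2$. Let $t=(1-\epsilon)L$ with $\epsilon\le\eta/4$. By Markov's inequality, w.h.p. $e(\Gamma)\le L^3/D^2$. We show that on this event only the scan condition can hold. The count condition fails because $D\ge\rho^{1-\eta}$.

Put $c=\eta/(4C)$. A vertex with $j\le cL/D$ neighbors in $S$ contributes at most $jDe^{CjD-t}\le jD\rho^{1-\eta/2}$ to the hub sum. Together, such vertices contribute at most $L^3\rho^{\eta/2}=o(1)$. The hub condition would therefore require at least $t^2|S|/2$ vertices outside $S$, each with more than $cL/D$ neighbors in $S$. Then $|S|>cL/D$ and $e(\Gamma)\ge t^2(cL/D)^2/2>L^3/D^2$, a contradiction.

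Let $\mu$ denote the maximum of $e(S)/|S|$ in a graph. Obtain $H'$ from $H$ by deleting the vertices of degree greater than $M\sqrt L$, and put $\Gamma'=H'[K]$. At most $2M/\sqrt L$ vertices are deleted, so w.h.p. only $o(\ell)$ of them are planted. Deleting one vertex lowers $\mu$ by at most one. By Lemma 2(b), $\operatorname{Var}e(\Gamma')\le\ell^2+2\ell^3\sqrt L=o(\ell^4)$. Hence, w.h.p.,
$$\mu(\Gamma)\le\mu(\Gamma')+o(\ell),\qquad e(\Gamma')\le\rho^2e(H)+o(\ell^2).\tag{7}$$

Since $e(S)\le|S|^2/2$, we have $\mu(\Gamma')\le\sqrt{e(\Gamma')/2}$. If $e(H)\le(1-\eta)M^2/2$, then (7) gives $D\mu(\Gamma)\le(\sqrt{1-\eta}+o(1))L<t$. So w.h.p. $\mathsf I(\Gamma)\le t$, and item 1 follows from Theorem 1.

For item 2, Theorem 1 applies for every small $\epsilon$. With (7), it gives $\mu(\Gamma')\ge(1-o(1))\ell/2$ w.h.p. A densest set $S$ of $\Gamma'$ then satisfies
$$(1-o(1))\,\ell|S|/2\le e(S)\le\min\big\{|S|^2/2,\ (1+o(1))\ell^2/2\big\}.$$
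So $S$ has $(1+o(1))\ell$ vertices, misses $o(\ell^2)$ pairs, and spans $(1-o(1))\ell^3/6$ triangles. Each triangle of $H$ lies in $K$ with probability at most $\rho^3$. The adjacency matrix $A$ of $H$ therefore satisfies
$$\operatorname{tr}A^3\ge(1-o(1))M^3,\qquad\operatorname{tr}A^2\le(1+o(1))M^2 .$$

The largest eigenvalue $\theta$ of $A$ obeys $\operatorname{tr}A^3\le\theta\operatorname{tr}A^2$ and $\theta^2\le\operatorname{tr}A^2$. Hence $\theta=(1+o(1))M$. Choose a corresponding nonnegative eigenvector $z$ with $\|z\|^2=\theta$. Then
$$\|A-zz^{\mathsf T}\|_F^2=\operatorname{tr}A^2-\theta^2=o(M^2).$$

Draw $i$ and $j$ independently, giving vertex $v$ probability $z_v^2/\theta$. The last display implies that $\mathbb E(A_{ij}/(z_iz_j)-1)^2=o(1)$. So w.h.p. $A_{ij}=1$ and $z_iz_j=1+o(1)$. Since $z_i$ and $z_j$ are positive and i.i.d., it follows that $z_i\to1$ in probability. There is thus a set $U$ of probability $1-o(1)$ on which $z_v=1+o(1)$ uniformly. This set has $(1+o(1))M$ vertices, and all but $o(M^2)$ of its pairs are edges. These account for all but $o(M^2)$ edges of $H$. $\square$

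### 4.3 Per-Vertex Budgets

*Proof of Corollary 3.* Put $\beta=\frac2D(x-1-\log x)$, so that $\tau=\min\{4,2+\beta\}$.

For item 1, let $t=(1-\epsilon)L$ and $z=2t/D=(1-\epsilon)\ell$. Since $\tau\le4$, the count condition fails w.h.p. by Markov's inequality.

Condition on an edge $vw$ of $H$ lying in $K$. The number of other planted neighbors of $v$ is hypergeometric with mean at most $x\ell$. The binomial Chernoff bound also holds for hypergeometric variables [Hoe63]. A union bound over ordered edges shows that $\Gamma$ has a vertex of degree at least $z$ with probability at most
$$2\rho^2e(H)\,e^{-x\ell}\Big(\frac{ex\ell}{z-1}\Big)^{z-1}\le\rho^{\,2-\tau+\eta+\beta-O(\epsilon)-o(1)}=o(1).$$
When all degrees are below $z$, we have $De(S)<t|S|$ for every nonempty $S$, and the hub sum is at most $z|S|<t^2|S|$. So w.h.p. $\mathsf I(\Gamma)\le t$, and Theorem 1 gives item 1.

For item 2, let $t=(1+\epsilon)L$. Let $H$ consist of $\lceil\rho^{2-\tau-\eta/2}\rceil$ disjoint cliques on $\lfloor xM\rfloor$ vertices each. For small $\rho$, this graph fits in $[n]$ and has between $\rho^{-\tau-\eta/2}$ and $\rho^{-\tau-\eta}$ edges.

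If $\tau=4$, Lemma 2(b) gives $e(\Gamma)\ge\rho^{-2-\eta/2}/4$ w.h.p., so the count condition holds. Otherwise $\tau=2+\beta$. By Stirling's formula, in the product model a given clique contains at least $2t/D+1$ planted vertices with probability at least $\rho^{\beta+O(\epsilon)+o(1)}$. The probability that no clique does is at most $\exp(-\rho^{-\eta/4})$. By Lemma 2(a), the scan condition holds w.h.p. In both cases, Theorem 1 gives item 2. $\square$

## 5 Conclusion and Outlook

For $k=o(n)$ and under Assumption 1, three conditions on the queries inside the planted set determine when detection from a non-adaptive query set is possible, up to a factor $1\pm\epsilon$ in the index. The following questions remain open.

- Theorem 1 does not describe the risk when $\mathsf I(H[K])=(1+o(1))L$. It would be useful to sharpen the count and hub conditions to constant factors.
- Assumption 1 excludes sparse graphs with $p/q\to\infty$. Small subgraphs can carry much more evidence in that regime, and the index may need further terms.
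- Our scan and hub tests search over subsets. Which query graphs permit detection in polynomial time?
- The lower bound uses the independence of $H$ from the observations. We do not know an analogous description of the risk of each individual adaptive strategy.
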